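# A Sharp Existence Threshold for Kronecker-Structured Sparse Inverse Cholesky Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-way data often come with so few independent replicates that a likelihood-based covariance estimator may not exist. We determine how many replicates are needed by the Kronecker-structured sparse inverse Cholesky (KSIC) projection, a question left open by Zhan and Katzfuss (2026). For mode dimensions $p_1\le\dots\le p_K$ and $m_K\ge2$ nearest neighbors in the largest mode, the threshold is
$$\nu=\frac{\min\{m_K,\;p_K/p_{K-1}\}}{p_1\cdots p_{K-2}}.$$
Under an explicit sparsity condition, the projection exists almost surely for $n>\nu$ replicates and almost surely fails to exist for $n<\nu$. Without that condition the formula is off by at most one replicate, and no formula in the dimensions and neighbor counts can be exact. The threshold can be arbitrarily far below the known threshold for dense Kronecker models. In particular, a single three-way tensor suffices whenever $2\le m_3<p_1$, however large the other two modes are.

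**Keywords:** Hilbert–Mumford criterion; Maximum likelihood threshold; Multi-way data; Tensor normal model; Vecchia approximation

## 1 Introduction

### 1.1 Multi-Way Data with Few Replicates

In climate science and neuroimaging, one observation is an array with millions of entries, while the number $n$ of independent observations is small. Covariance estimation then requires structure. For arrays of size $p_1\times\dots\times p_K$, Zhan and Katzfuss (2026) model the inverse Cholesky factor as a Kronecker product of sparse triangular matrices. As in Vecchia (1988), each index of mode $k$ is regressed on at most $m_k$ others. Their estimator, the KSIC projection of the empirical covariance, maximizes the Gaussian likelihood over this class.

Because the empirical covariance is singular, the likelihood need not have a maximum. We ask for which $n$ it does, and how the answer depends on the sparsity. Throughout, $K\ge2$, the modes are labeled so that $2\le p_1\le\dots\le p_K$, and we write $p=\prod_kp_k$ and $p_{-k}=p/p_k$.

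### 1.2 Limitations of Existing Thresholds

Zhan and Katzfuss (2026, Theorems 1 and 2) give two bounds. Each block update of their algorithm is well defined once $n\ge\max_k(m_k+1)/p_{-k}$, which they call the algorithmic threshold. The projection itself exists once
$$n>p\,\big(p_1^{-2}+p_2^{-2}\big).\tag{1}$$
Condition (1) ignores the sparsity, and they pose the gap between the two bounds as an open problem.

For *dense Kronecker models*, existence is completely understood. After work by Soloveychik and Trushin (2016) and Drton et al. (2021), the exact thresholds were found by Derksen and Makam (2021) for matrices and by Derksen et al. (2022) for tensors. For $K\ge3$ the threshold is $\lceil p_K/p_{-K}\rceil$ or one more, which is already much smaller than (1). Franks et al. (2021) and He and Cheng (2026) study the accuracy of the dense estimator. However, the dense likelihood is unbounded when $n<p_K/p_{-K}$, so these results do not reach the regime in which sparsity is needed.

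For a *single directed acyclic graph* with maximum in-degree $m$, the threshold is $m+1$ (see Drton et al., 2019). Améndola et al. (2021) connect existence with invariant theory when the model is generated by a group, and Makam et al. (2021) extend this connection to colored graphs. Nearest-neighbor Cholesky factors do not in general form a group, and the Kronecker product couples their regressions. We know of no earlier existence threshold for this coupled model that depends on the $m_k$.

### 1.3 A Sharp Threshold for KSIC

We make three contributions.

1. **Existence below the dense threshold.** The projection exists almost surely if $n\,p_1\cdots p_{K-2}>\max\{m_K,2\}$. This condition involves neither of the two largest dimensions, and all modes but the largest may be dense.
2. **A matching lower bound.** For nearest-neighbor patterns, the likelihood is almost surely unbounded when $n<\nu$. Together with a second existence condition, this identifies $\nu$ as the threshold. The algorithmic threshold therefore does not guarantee existence.
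3. **The limits of any such formula.** When our sparsity condition fails, two patterns with the same dimensions and conditioning-set sizes can have different thresholds.

Section 2 introduces the setting, and Section 3 states the results. Section 4 evaluates them for the data sets of Zhan and Katzfuss (2026), and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries and Background

### 2.1 The KSIC Projection

For each mode $k$, fix conditioning sets $\mathbf s_i^k\subseteq\{i+1,\dots,p_k\}$ and let $m_k=\max_i|\mathbf s_i^k|$. Let $\mathcal S_k$ be the space of $p_k\times p_k$ matrices whose $i$th column is supported on $\{i\}\cup\mathbf s_i^k$. We call $\mathcal S_k$ *saturated* if $|\mathbf s_i^k|=\min\{m_k,p_k-i\}$ for all $i$. Conditioning on the $m_k$ nearest available neighbors gives a saturated pattern, for any ordering and any distance.

Let $\mathcal S_{\rm KS}$ consist of the products $\mathbf L=\bigotimes_k\mathbf L_k$ in which each $\mathbf L_k\in\mathcal S_k$ has positive diagonal. A KSIC projection of $\boldsymbol\Sigma$ is a minimizer over $\mathcal S_{\rm KS}$ of
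$$g(\mathbf L)=\operatorname{tr}(\mathbf L^\top\boldsymbol\Sigma\mathbf L)-2\log\det\mathbf L .$$
This is twice the forward Kullback–Leibler divergence with the terms free of $\mathbf L$ removed, and it remains finite for singular $\boldsymbol\Sigma$.

**Assumption 1.** *$\boldsymbol\Sigma=\sum_{r=1}^n\mathbf x_r\mathbf x_r^\top$, where $(\mathbf x_1,\dots,\mathbf x_n)$ has a Lebesgue density on $\mathbb R^{np}$.*

The data need not be Gaussian or separable. We call $g$ *coercive* if all its sublevel sets in $\mathcal S_{\rm KS}$ are compact. The projection then exists, and the iterates of any descent algorithm stay in a compact set.

We use the abbreviations
$$q=p_K,\qquad N=p_{K-1},\qquad H=p_1\cdots p_{K-2},\qquad M=m_1+\dots+m_{K-1},$$
with $H=1$ when $K=2$. Thus $\nu=\min\{m_K,q/N\}/H$.

### 2.2 Dense Kronecker Models

We use three facts from Derksen et al. (2022, Theorems 1.5 and 2.3). They concern stability under the action of $\prod_k\mathrm{SL}_{p_k}(\mathbb R)$ on $n$-tuples of tensors. Put $D=np_{-K}$.

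- If $q\le D/2$, almost all data are stable, unless $(p_1,\dots,p_K;n)$ has the form $(d,d;2)$ or $(2,d,d;1)$.
- If $D/2<q<D$, almost sure stability is unaffected by replacing $q$ with $D-q$.
- Stable data have a unique maximum likelihood estimate in the dense model. This fact is due to Améndola et al. (2021).

The following is a routine consequence.

**Proposition 1.** *Under Assumption 1, if $nH\ge3$ and $q\le(nH-1)N$, then $g$ is almost surely coercive for all patterns.*

## 3 Existence of the KSIC Projection

### 3.1 The Sharp Threshold

We begin with two sufficient conditions that apply to arbitrary patterns.

**Theorem 1 (Existence).** *Under Assumption 1, $g$ is almost surely coercive, and hence the KSIC projection exists, if either of the following holds:*

*(a) $nH>\max\{m_K,2\}$;*

*(b) $nH>q/N$ and $q\ge4(m_K+1)(1+M/n)$.*

Part (a) shows that the smallest $K-2$ modes act as replicates for the largest one. The second largest mode does not, as the next theorem shows.

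**Theorem 2 (Non-Existence).** *Under Assumption 1, suppose that $\mathcal S_K$ is saturated and $n\le\nu$. Then almost surely $g$ is not coercive. If $np_{-K}\ne p_K$, then almost surely $\inf g=-\infty$, so the projection does not exist. If $np_{-K}=p_K$, then almost surely $\inf g>-\infty$.*

The mechanism is simple. One slice along mode $K-1$ contains only $nH$ fibers of mode $K$, so a regression on $m_K\ge nH$ neighbors fits that slice exactly. The model can then send the variance of the slice to zero. A single block update holds the other modes fixed and cannot make this move, which is why the algorithmic threshold does not detect it.

Combining the two directions gives our main result.

**Theorem 3 (Sharp Threshold).** *Under Assumption 1, suppose that $\mathcal S_K$ is saturated with $m_K\ge2$, and that*
$$p_K\ge m_K\,p_{K-1}\qquad\text{or}\qquad p_K\ge4(m_K+1)(M+1).\tag{2}$$
*Then the KSIC projection exists almost surely if $n>\nu$, and almost surely does not exist if $n<\nu$. Moreover, $g$ is almost surely coercive if and only if $n>\nu$. Without (2), the same conclusions hold for every $n\ne\lfloor\nu\rfloor+1$.*

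For matrices, the condition $n>\nu$ reads $n>\min\{m_2,p_2/p_1\}$. If $p_K$ grows while the other parameters stay fixed, both (1) and the dense threshold grow linearly in $p_K$, whereas $\nu$ stays bounded.

There are only finitely many patterns, so all three theorems hold for all eligible patterns simultaneously. They therefore also cover orderings and neighbors chosen from the data.

The proof of Theorem 1 starts from an almost-everywhere version of the Hilbert–Mumford criterion (Mumford et al., 1994) that needs no group structure. It reduces coercivity to counting equations and parameters for certain zero patterns. We then integrate these counts over all levels of a weight. This comparison of weights is in the spirit of the index criterion of Andreev et al. (1967), with first moments in place of second moments.

### 3.2 The Role of the Hypotheses

The exceptional sample size in Theorem 3 cannot be removed by a better formula.

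**Proposition 2.** *Let $K=2$ and take integers $n\ge2$, $d\ge4n$ and $\ell\ge2$. Set*
$$p_1=d\ell,\qquad p_2=np_1-1,\qquad m_1=d-1,\qquad m_2=n^2\ell-1,$$
*so that $n=\lfloor\nu\rfloor+1$. Let $\mathcal S_2$ be saturated and let Assumption 1 hold.*

*(i) If $\mathbf s^1_i=\{i+1,\dots,\min(i+m_1,p_1)\}$, then $\inf g=-\infty$ almost surely.*

*(ii) If $\mathbf s^1_i=\{\max(i,p_1-m_1)+1,\dots,p_1\}$, then $g$ is almost surely coercive.*

Both patterns are saturated, so the threshold is not a function of the $p_k$ and $m_k$ alone. In this example $(m_2+1)(1+m_1/n)/p_2\to1$ as $d\to\infty$. Hence the constant $4$ in Theorem 1(b) cannot be replaced by any constant below $1$.

We work with coercivity because it passes to sparser patterns. Existence alone does not, so Proposition 6 of Zhan and Katzfuss (2026) needs an additional hypothesis such as coercivity.

**Proposition 3.** *Let $K=2$, $p_1=p_2=3$ and $n=1$. The projection with dense factors exists for every invertible data matrix. If instead $\mathcal S_1$ is diagonal, $\mathbf s_1^2=\{2,3\}$ and $\mathbf s_2^2=\mathbf s_3^2=\emptyset$, the projection fails to exist on a nonempty open set of data matrices.*

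## 4 Implications for Real Data Applications

The table gives the smallest $n$ that meets each criterion, for dimensions analyzed by Zhan and Katzfuss (2026) and ten nearest neighbors in every mode.

| Data | Dimensions | Algorithmic threshold | Condition (1) | Dense threshold | Theorem 3 |
|---|---|---|---|---|---|
| Temperature | $24\times30\times2800$ | 1 | 5741 | 4 | 1 |
| Voxel fMRI, shortest scans | $116\times11545$ | 1 | 100 | 100 | 11 |
| Voxel fMRI, longest scans | $246\times11545$ | 1 | 47 | 47 | 11 |

For the temperature data, one year suffices exactly when at most 23 spatial neighbors are used. For the voxel data with $3\le n\le46$ subjects, the projection exists exactly when the number of voxel neighbors is less than $n$. With more neighbors the unregularized objective is unbounded, and some regularization is needed, such as the nugget that Zhan and Katzfuss add.

## 5 Conclusions

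Under (2), the KSIC projection has the sharp existence threshold $\nu$, and in general $\nu$ is correct to within one replicate. The result gives a simple rule for practice: when $nH\ge3$, keeping the number of neighbors in the largest mode below $nH$ guarantees existence, whatever is done in the other modes.

Some boundary questions remain. When $n=\nu=p_K/p_{-K}$, the objective is bounded but not coercive, and we do not determine for which patterns its infimum is attained. When (2) fails, the behavior at $n=\lfloor\nu\rfloor+1$ can depend on the pattern, and we give no explicit description of that dependence. We also make no claim about uniqueness of the minimizer.

## A Proofs of Main Results

Write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$, $h=nH$ and $D=hN=np_{-K}$.

### A.1 Reduction to a Counting Problem

Collect the data in an array $\mathcal X$ with entries $\mathcal X_{\mathbf i}\in\mathbb R^n$, indexed by $\mathbf i\in[p_1]\times\dots\times[p_K]$. For a tuple $A=(\mathbf A_1,\dots,\mathbf A_K)$ of square matrices, define
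$$(\mathcal X\cdot A)_{\mathbf i}=\sum_{\mathbf i'}\mathcal X_{\mathbf i'}\prod_k(\mathbf A_k)_{i'_ki_k}.$$
Tuples are multiplied and inverted mode by mode, so $(\mathcal X\cdot A)\cdot A'=\mathcal X\cdot(AA')$.

Let $\mathcal L$ be the set of tuples $L$ in which each $\mathbf L_k\in\mathcal S_k$ has positive diagonal. Let $\mathcal L_1\subset\mathcal L$ be the closed set on which every $\det\mathbf L_k=1$. Each element of $\mathcal S_{\rm KS}$ equals $t\bigotimes_k\mathbf L_k$ with $t>0$ and $L\in\mathcal L_1$, and there
$$g=t^2\|\mathcal X\cdot L\|^2-2p\log t .$$

Let $\mathcal X\ne0$. Minimizing over $t$ shows that $\inf g=-\infty$ if and only if $\inf_{\mathcal L_1}\|\mathcal X\cdot L\|=0$.

Also, $g$ is coercive if and only if $\|\mathcal X\cdot L\|\to\infty$ as $L\to\infty$ in $\mathcal L_1$. If this limit holds, the norm has a positive minimum on $\mathcal L_1$, so a bound on $g$ confines first $t$ and then $L$ to compact sets. If it fails, take $t=1$ and use $\|\bigotimes_k\mathbf L_k\|_F=\prod_k\|\mathbf L_k\|_F$, where each factor is at least one.

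A *weight* is a nonzero tuple $w=(w_1,\dots,w_K)$ in which the entries of each $w_k\in\mathbb R^{p_k}$ sum to zero. Define
$$B(w)=\Big\{\mathbf i:\sum_kw_{k,i_k}>0\Big\},\qquad
\mathcal U(w)=\{\mathcal X:\ \mathcal X\cdot L\text{ vanishes on }B(w)\text{ for some }L\in\mathcal L\}.$$

**Lemma 1.** *If every $\mathcal U(w)$ has Lebesgue measure zero, then $g$ is almost surely coercive.*

*Proof.* There are finitely many distinct sets $\mathcal U(w)$, and each is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set has the same dimension as its closure (Bochnak et al., 1998, Proposition 2.8.2), so the closures are also null. It thus suffices to show that any $\mathcal X\ne0$ for which $g$ is not coercive lies in one of these closures.

Take $L^{(t)}\to\infty$ in $\mathcal L_1$ with $\mathcal X\cdot L^{(t)}$ bounded. In each mode apply Gram–Schmidt, always choosing next the column with the largest residual (Businger and Golub, 1965). This gives
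$$L^{(t)}\Pi^{(t)}=Q^{(t)}\Delta^{(t)}R^{(t)} .$$
In each mode, $\Pi^{(t)}$ is a permutation and $Q^{(t)}$ is orthogonal. The matrix $\Delta^{(t)}$ is diagonal, with positive nonincreasing entries whose product is one. The matrix $R^{(t)}$ is unit upper triangular with entries in $[-1,1]$, so it and its inverse are bounded. Hence $\mathcal X\cdot(Q^{(t)}\Delta^{(t)})$ is bounded, and the tuple $u^{(t)}$ of logarithms of the diagonals of $\Delta^{(t)}$ satisfies $\|u^{(t)}\|\to\infty$.

Pass to a subsequence on which $\Pi^{(t)}=\Pi$ is constant and $u^{(t)}/\|u^{(t)}\|\to w$. Then $w$ is a weight, and each $w_k$ is nonincreasing. For $\mathbf i\in B(w)$ we have $\sum_ku^{(t)}_{k,i_k}\to\infty$, so $(\mathcal X\cdot Q^{(t)})_{\mathbf i}\to0$. Define $\mathcal X^{(t)}$ by requiring that $\mathcal X^{(t)}\cdot Q^{(t)}$ be zero on $B(w)$ and equal to $\mathcal X\cdot Q^{(t)}$ elsewhere. By orthogonality, $\mathcal X^{(t)}\to\mathcal X$.

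The set $B(w)$ is closed under decreasing an index. Upper triangular tuples therefore preserve the property of vanishing on $B(w)$, and $\mathcal X^{(t)}\cdot(L^{(t)}\Pi)$ vanishes there. Undoing $\Pi$ gives $\mathcal X^{(t)}\in\mathcal U(w')$ for a fixed rearrangement $w'$ of $w$. $\square$

Let $\mathbf i[k\to i']$ denote $\mathbf i$ with its $k$th coordinate replaced by $i'$.

**Lemma 2.** *Suppose that $\mathcal U(w)$ has positive measure, and let $B'\subseteq B(w)$. Define*
$$E_k(i)=\{i':\ \mathbf i[k\to i']\notin B(w)\text{ for some }\mathbf i\in B'\text{ with }i_k=i\}.$$
*Then*
$$n|B'|\le\sum_{k=1}^K\sum_{i=1}^{p_k}\min\{m_k,|E_k(i)|\}.$$

*Proof.* The set $\mathcal U(w)$ is the image of the smooth map $(\mathcal Z,L)\mapsto\mathcal Z\cdot L^{-1}$, where $\mathcal Z$ vanishes on $B(w)$ and $L\in\mathcal L$. By Sard's theorem, the differential is surjective at some point $(\mathcal Z,L)$. With $\mathbf A_k=\mathbf L_k^{-1}\dot{\mathbf L}_k$, it sends $(\dot{\mathcal Z},\dot L)$ to $(\dot{\mathcal Z}-\mathcal Y)\cdot L^{-1}$, where
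$$\mathcal Y_{\mathbf i}=\sum_k\sum_{i'}\mathcal Z_{\mathbf i[k\to i']}(\mathbf A_k)_{i'i_k}.$$
Since $\dot{\mathcal Z}$ vanishes on $B'$, the linear map $\dot L\mapsto\mathcal Y|_{B'}$ has rank $n|B'|$.

Column $i$ of $\mathbf A_k$ ranges over a space of dimension at most $m_k+1$ that contains the unit vector $\mathbf e_i$. Its contribution to $\mathcal Y|_{B'}$ depends only on its entries in $E_k(i)$, and $i\notin E_k(i)$. This contribution therefore has rank at most $\min\{m_k,|E_k(i)|\}$. Summing over all columns proves the claim. $\square$

We attach the following notation to a weight $w$. On the grid $\mathcal G=[p_1]\times\dots\times[p_{K-1}]$, put $S(\mathbf a)=\sum_{k<K}w_{k,a_k}$. Put $z_j=-w_{K,j}$, so that
$$B(w)=\{(\mathbf a,j):S(\mathbf a)>z_j\}.$$
Let $v_1\ge\dots\ge v_D$ list the values of $S$ over $n$ copies of $\mathcal G$, and define
$$V_s=v_1+\dots+v_s,\qquad c(x)=\#\{s:v_s>x\},\qquad\zeta(x)=\#\{j:z_j>x\}.$$
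Both the $v_s$ and the $z_j$ sum to zero. If $-x_0$ lies below all of them, then
$$\int_{-x_0}^\infty\zeta(x)\,dx=qx_0,\qquad\int_{-x_0}^\infty\min\{c(x),s\}\,dx=V_s+sx_0\quad(0\le s\le D).\tag{3}$$

The next lemma is of Manickam–Miklós–Singhi type. Averaging over partitions and duality with fractional matchings are standard tools for such statements (see Alon et al., 2012). Here we apply them to a grid with unequal sides.

**Lemma 3.** *For every weight, $v_h+v_{h+1}+\dots+v_{h+N-1}\ge0$.*

*Proof.* For $k<K$, let $y_k\in\mathbb R^{p_k}$ have sum zero, and let $Y_k$ be a uniformly chosen entry of $y_k$, independently over $k$. Put $T_k=Y_1+\dots+Y_k$, with $T_0=0$ and $p_0=1$. We claim that
$$\sum_{t=1}^r\Pr(T_k\ge x_t)\ge1\qquad\text{whenever }r\ge p_k\text{ and }x_1+\dots+x_r\le0.$$
This is clear for $k=0$. For the induction step, keep only the $p_k$ smallest $x_t$, whose sum is still nonpositive. With indices taken modulo $p_k$,
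$$\sum_{t=1}^{p_k}\Pr(T_k\ge x_t)=\frac1{p_k}\sum_{s=1}^{p_k}\ \sum_{t=1}^{p_k}\Pr(T_{k-1}\ge x_t-y_{k,t+s}).$$
Each inner sum involves $p_k\ge p_{k-1}$ thresholds with nonpositive total, so it is at least one. This proves the claim. Taking $r=N$ and all $x_t=0$ gives $\Pr(T_{K-1}\ge0)\ge1/N$.

Now let $F\subset\mathcal G$ with $|F|<H=|\mathcal G|/N$. Then $\mathcal G\setminus F$ carries a probability distribution all of whose one-dimensional marginals are uniform. Otherwise, the origin could be strictly separated from the points $(\mathbf e_{a_k}-\mathbf 1/p_k)_{k<K}$, $\mathbf a\notin F$. This would give zero-sum vectors $y_k$ with $\sum_ky_{k,a_k}<0$ for all $\mathbf a\notin F$, contradicting $\Pr(T_{K-1}\ge0)\ge1/N$.

One of the $n$ copies of $\mathcal G$ contributes fewer than $H$ cells to the first $h-1$ positions of the list $v$. Let $F$ be the set of these cells, and place the distribution above on that copy. We obtain probabilities $\pi_h,\dots,\pi_D$ which, because the marginals are uniform, satisfy $\sum_s\pi_sv_s=0$ and $\pi_s\le1/N$. Any such weighted mean is at most $(v_h+\dots+v_{h+N-1})/N$. $\square$

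### A.2 Proof of Theorem 1

By Lemma 1, it suffices to derive a contradiction from the assumption that some $\mathcal U(w)$ has positive measure. Fix such a weight. We use Proposition 1, which is proved independently in Section A.4.

**Proof of part (a).** Put $m=h-1\ge\max\{m_K,2\}$. By Proposition 1 we may assume that $q>mN$. Then
$$\min\{q,D\}-m\ge m(N-1)\ge N.$$
We derive incompatible bounds on
$$\Gamma=\sum_{k<K}\sum_{i,i'}(w_{k,i}-w_{k,i'})_+ .$$

*Step 1: Integrating the count.* For $\theta\ge0$ and $J\subseteq[q]$, apply Lemma 2 to
$$B'=\{(\mathbf a,j):j\in J,\ S(\mathbf a)>z_j+\theta\}.$$
If $k<K$ and $i'\in E_k(i)$, then $w_{k,i}-w_{k,i'}>\theta$. If $j'\in E_K(j)$, then $j\in J$ and $z_{j'}>z_j+\theta$. Choosing $J$ to index the positive terms below, we obtain
$$\sum_{j=1}^q\big[c(z_j+\theta)-\min\{m,\zeta(z_j+\theta)\}\big]_+\le\sum_{k<K}\#\{(i,i'):w_{k,i}-w_{k,i'}>\theta\}.$$
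Integrate over $\theta\ge0$. Since exactly $q-\zeta(x)$ indices satisfy $z_j\le x$, this gives
$$\int_{\mathbb R}(q-\zeta(x))\big[c(x)-\min\{m,\zeta(x)\}\big]_+\,dx\le\Gamma.\tag{4}$$
If $S\equiv0$, then $\Gamma=0$ and $\min_jz_j<0$, while the integrand is positive on $(\min_jz_j,0)$. Hence $S\not\equiv0$.

*Step 2: Eliminating mode $K$.* Let $\lambda$ be an integer with $1\le\lambda\le\min\{q,D\}-m$. For all $c\ge0$ and $0\le\zeta\le q$,
$$(q-\zeta)[c-\min\{m,\zeta\}]_++\lambda\zeta\ \ge\ \lambda\min\{c,m\}+(q-m)\min\{(c-m)_+,\lambda\}.\tag{5}$$
Indeed, for $\zeta\ge m$ the left side equals $\lambda m+(q-\zeta)(c-m)_++(\zeta-m)\lambda$, which implies (5). For $\zeta<m$, use $q-\zeta\ge q-m\ge\lambda$ together with
$$(c-\zeta)_+=(c-m)_++(\min\{c,m\}-\zeta)_+ .$$

Now integrate (5) over $[-x_0,\infty)$. Use (3), (4) and the identity $\min\{(c-m)_+,\lambda\}=\min\{c,m+\lambda\}-\min\{c,m\}$. The terms in $x_0$ cancel, leaving
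$$\Gamma\ge\lambda V_m+(q-m)(V_{m+\lambda}-V_m).\tag{6}$$

*Step 3: A lower bound.* Let $\ell=\#\{s:v_s\ge0\}$, so that $V_\ell>0$. Lemma 3 gives $\ell>m$ and $V_{m+N}\ge V_m$.

If $\ell\ge q$, then (6) with $\lambda=q-m$ yields
$$\Gamma\ge(q-m)V_q\ge N\,\frac qD\,V_\ell>\frac{mN}hV_\ell .$$

If $\ell<q$, we use (6) twice. The choice $\lambda=N$ gives $\Gamma\ge NV_m$. The choice $\lambda=\ell-m$ gives $\Gamma\ge q(V_\ell-V_m)$, because $(\ell-m)V_m\ge m(V_\ell-V_m)$ for a nonincreasing list. Therefore
$$V_\ell\le\Gamma\Big(\frac1N+\frac1q\Big)<\frac h{mN}\,\Gamma .$$

Regard $S$ as a random variable under the uniform distribution on $\mathcal G$. It has mean zero, so $V_\ell=D\,\mathbb E|S|/2$. In both cases we have shown that
$$\Gamma>\frac m2\,N^2\,\mathbb E|S|.\tag{7}$$

*Step 4: An upper bound.* For a finitely supported random variable $U$ with distribution function $F_U$ and independent copy $U'$, let
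$$\gamma(U)=\mathbb E(U-U')_+=\int F_U(1-F_U).$$
For independent $U$ and $V$, the energy-distance identity (see Székely and Rizzo, 2013) states that
$$\mathbb E|U-V|-\gamma(U)-\gamma(V)=\int(F_U-F_V)^2\ge0 .$$
It follows directly from $\mathbb E|U-V|=\int\{F_U(1-F_V)+F_V(1-F_U)\}$.

Write $S=\sum_{k<K}W_k$, where the $W_k=w_{k,a_k}$ are independent with mean zero. If $K=2$, taking $V=0$ gives $\gamma(W_1)\le\mathbb E|S|$. If $K\ge3$, take $U=W_k$ and $V=-W_l$ with $k\ne l$. By Jensen's inequality,
$$\gamma(W_k)+\gamma(W_l)\le\mathbb E|W_k+W_l|\le\mathbb E|S|.$$
Averaging over pairs gives $\sum_k\gamma(W_k)\le(K-1)\mathbb E|S|/2$. In either case,
$$\Gamma=\sum_{k<K}p_k^2\,\gamma(W_k)\le\frac{\max\{2,K-1\}}2\,N^2\,\mathbb E|S|.$$
But $m\ge2$, and for $K\ge4$ we have $m\ge2^{K-2}-1\ge K-1$. This contradicts (7). $\square$

**Proof of part (b).** Now put $m=m_K$. The hypotheses say that $q<D$ and
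$$m+1+M(m+1)/n\le q/4.\tag{8}$$
Since $hN>q\ge N$, we have $h\ge2$. If $h\ge3$, Proposition 1 allows us to assume that $q>D-N$. If $h=2$, then $q\ge N=D/2$. In both cases $D/2\le q<D$.

*Step 1: Two numerical facts.* Consider integers $c,\zeta$ with
$$0<c\le D,\qquad0\le\zeta<q,\qquad\zeta/q\le c/D,\tag{9}$$
and set $T=(q-\zeta)(c-\min\{m,\zeta\})$. Since $q<D$, we have $\zeta<c$ and $T>0$. Moreover,
$$c-\min\{m,\zeta\}\ge\max\{1,c-m\}\ge\frac c{m+1}.$$
If $T\le Mc/n$, it follows that $q-\zeta\le M(m+1)/n$. Using $c>\zeta$ and (8), we get
$$T\le Mc/n\quad\Longrightarrow\quad c-m>3q/4.\tag{10}$$
Next, $q-\zeta\ge q(D-c)/D$. A bound $T\le\beta(D-c)$ forces $c<D$, and so
$$T\le\beta(D-c)\quad\Longrightarrow\quad c-m\le\beta D/q.\tag{11}$$
For $\beta=c/4$, (11) gives $c\le2m$. Since $m<q/4$, this is incompatible with the conclusion of (10).

*Step 2: A product set in $B(w)$.* The interval $[\min_jz_j,\,v_1)$ is nonempty because $w\ne0$. Outside it, $\zeta(x)/q\ge c(x)/D$. By (3), the function $\zeta/q-c/D$ has integral zero. Hence there is an $x$ in the interval for which $c=c(x)$ and $\zeta=\zeta(x)$ satisfy (9).

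Apply Lemma 2 to $B'=C\times J$, where
$$C=\{\mathbf a:S(\mathbf a)>x\},\qquad J=\{j:z_j\le x\}.$$
Here $|C|=c/n$ and $|J|=q-\zeta$. We have $|E_K(j)|\le\zeta$ for $j\in J$, and $E_K(j)$ is empty otherwise. Therefore
$$T\le\sum_{k<K}\sum_i\min\{m_k,|E_k(i)|\}.$$

We bound this sum in two ways. First, for each $k$, the set $E_k(i)$ is nonempty for at most $|C|$ values of $i$. Second, each triple $(k,i,i')$ with $i'\in E_k(i)$ is determined by a pair of cells that differ only in coordinate $k$, the first in $C$ and the second in $\mathcal G\setminus C$. With $\sigma=\sum_{k<K}(p_k-1)$, these observations give
$$T\le\frac{Mc}n,\qquad T\le\frac{D-c}n\,\min\Big\{\frac cn,\sigma\Big\}.\tag{12}$$
In particular, $M\ge1$, and $c-m>3q/4$ by (10).

*Step 3: Three cases.* If $n\ge2$, then (11) applies with $\beta=c/4$, which is a contradiction.

Suppose next that $n=1$ and $H\ge3$. Then $q\ge(H-1)N+1$, so $D\le\frac32(q-1)$. Since $(H-3)(N-2)\ge0$, we also have
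$$2\sigma\le2(N+H-2)\le(H-1)N+2\le q+1 .$$
Now (11) with $\beta=\sigma$ gives $c-m<3q/4$, again a contradiction.

Finally, suppose that $n=1$ and $H=2$, so that $K=3$, $p_1=2$ and $D=2N$. We claim that $B(w)$ contains no nonempty box $[2]\times I\times J$ with $|I|/N+|J|/q\ge1$. For such a box, $c=2|I|$ and $\zeta=q-|J|$ would satisfy (9), and Lemma 2 would give
$$T\le|I|\min\{M,N-|I|\}\le\min\{Mc,\ c(D-c)/4\},$$
which Step 1 excludes.

Let $\pm t$ be the entries of $w_1$, with $t\ge0$. If $t=0$, the set $B'$ of Step 2 is a box of the excluded kind. Hence $t>0$.

For $u\in(0,1)$, let $I$ index the $a=\lceil uN\rceil$ largest entries of $w_2$, and let $J$ index the $b=\lceil(1-u)q\rceil$ largest entries of $w_3$. Put
$$\psi(u)=\min_{i\in I}w_{2,i}+\min_{j\in J}w_{3,j}.$$
Then $\int_0^1\psi=0$, and the claim shows that $\psi\le t$ everywhere.

If $\psi(u)>-t$, then $B(w)$ contains $\{i_1\}\times I\times J$ for some $i_1$, and Lemma 2 gives $ab\le Ma+mb$. Thus $b\le2M$ or $a\le2m$, which implies $1-u\le2M/q$ or $u\le4m/q$. These values of $u$ have measure at most $(2M+4m)/q$, which is less than $1/2$ by (8) and $M\ge1$. At all other $u$ we have $\psi\le-t$. Hence $\int_0^1\psi<0$, a contradiction. $\square$

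### A.3 Proofs of Theorems 2 and 3

**Lemma 4.** *Let $L\in\mathcal L_1$, and suppose that $(\mathcal X\cdot L)_{\mathbf i}=0$ whenever $i_{K-1}\in I$ and $i_K\in J$, where $0<|I|<N$. Put $\delta=|I|/N+|J|/q-1$. If $\delta\ge0$, then $g$ is not coercive. If $\delta>0$, then $\inf g=-\infty$.*

*Proof.* Let $w_{K-1,i}=\mathbf 1\{i\in I\}-|I|/N$ and $w_{K,j}=\mathbf 1\{j\in J\}-|J|/q$, and let $w_k=0$ in the other modes. The tuples $L(t)$ with entries $\mathbf L_k\operatorname{diag}(e^{tw_k})$ lie in $\mathcal L_1$ and tend to infinity with $t$. Every nonzero entry of $\mathcal X\cdot L$ has total weight at most $-\delta$. Hence $\|\mathcal X\cdot L(t)\|\le e^{-\delta t}\|\mathcal X\cdot L\|$ for $t\ge0$. $\square$

**Proof of Theorem 2.** The condition $n\le\nu$ means that $h\le m_K$ and $hN\le q$. Arrange the data with $i_{K-1}=1$ as an $h\times q$ matrix $\mathbf Y$. Almost surely, any $h$ of its columns are linearly independent.

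For $j\le q-h$, saturation gives $|\mathbf s_j^K|\ge h$. Column $j$ of $\mathbf Y$ is therefore a linear combination of the columns in $\mathbf s_j^K$. So there is an $\mathbf L_K\in\mathcal S_K$ with unit diagonal such that the first $q-h$ columns of $\mathbf Y\mathbf L_K$ vanish. Take identity matrices in the other modes. Lemma 4 applies with $\delta=1/N-h/q\ge0$, and $\delta>0$ unless $D=q$.

If $D=q$, the data unfold along mode $K$ into a $q\times q$ matrix $\mathbf X$, which is almost surely invertible. Its determinant is unchanged by $L\in\mathcal L_1$. The arithmetic–geometric mean inequality for the squared singular values gives
$$\|\mathcal X\cdot L\|^2\ge q\,|\det\mathbf X|^{2/q}>0,\tag{13}$$
so $g$ is bounded below. $\square$

**Proof of Theorem 3.** Theorem 2 gives the assertions for $n\le\nu$, since $n<\nu$ implies $np_{-K}<p_K$.

Let $n>\nu$. If $q\ge m_KN$, then $h>m_K\ge2$, and Theorem 1(a) applies. Otherwise $\nu=q/(NH)$. In that case the second condition in (2) implies the hypotheses of Theorem 1(b). If (2) fails and $n\ge\lfloor\nu\rfloor+2$, then $h>q/N+1\ge2$, and Proposition 1 applies. $\square$

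### A.4 Proofs of the Propositions

**Proof of Proposition 1.** We have $N\le q\le D-N$, so $N\le\min\{q,D-q\}\le D/2$. Both exceptional formats in Section 2.2 have $h=2$. The facts stated there thus show that the dense estimate is almost surely unique. Equivalently, $\|\mathcal X\cdot G\|$ has a minimizer $G$ among all determinant-one tuples, unique up to orthogonal factors on the right.

We conclude by geodesic convexity, as in Wiesel (2012). By the polar decomposition, every determinant-one tuple has the form $G\exp(t\Theta)O$. Here $t\ge0$, $O$ is orthogonal, and $\Theta$ is a unit-norm tuple of symmetric traceless matrices. The function
$$f_\Theta(t)=\|\mathcal X\cdot(G\exp(t\Theta))\|^2$$
is a nonnegative combination of exponentials, so it is convex. By uniqueness and compactness, $\epsilon=\min_\Theta\{f_\Theta(1)-f_\Theta(0)\}>0$. Hence $f_\Theta(t)\ge\epsilon t$ for $t\ge1$. The norm therefore tends to infinity on determinant-one tuples, and in particular on $\mathcal L_1$. $\square$

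**Proof of Proposition 2.** Write the data as $N\times q$ matrices $\mathbf X_1,\dots,\mathbf X_n$, and stack them into a $(q+1)\times q$ matrix. Almost surely, any $q$ of its rows are linearly independent.

(i) The claim concerns Lebesgue-null sets, so we may take the data to be standard Gaussian. There is a nonzero $(\mathbf u_1,\dots,\mathbf u_n)$, unique up to scale, with $\sum_r\mathbf X_r^\top\mathbf u_r=0$. Cut $[N]$ into $\ell$ consecutive blocks of length $d$. Let $U\subset\mathbb R^N$ be spanned by the restrictions of the $\mathbf u_r$ to these blocks, extended by zero. Its dimension $a$ satisfies $1\le a\le n\ell<N$.

Row reduction within each block gives a basis of $U$ in which each vector is supported in one block, and the leading entries equal one and occupy distinct positions. These vectors are columns of a matrix $\mathbf L_1\in\mathcal S_1$ with unit diagonal. Let $I$ be the set of their positions.

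The map $U^n\to\mathbb R^q$ given by $(\mathbf y_r)\mapsto\sum_r\mathbf X_r^\top\mathbf y_r$ has $(\mathbf u_r)$ in its kernel. Its image therefore has dimension $\rho\le na-1\le m_2$. Multiplying all $\mathbf X_r$ on the right by one orthogonal matrix preserves both $U$ and the law of the data, and rotates the image. Given $\rho$, the image is thus a uniformly distributed subspace. If the rows of a $\rho\times q$ matrix $\mathbf Y$ form a basis of it, then almost surely any $\rho$ columns of $\mathbf Y$ are independent.

As in the proof of Theorem 2, choose $\mathbf L_2\in\mathcal S_2$ with unit diagonal so that the first $q-\rho$ columns of $\mathbf Y\mathbf L_2$ vanish. Lemma 4 applies with
$$\delta=\frac aN-\frac\rho q\ge\frac aN-\frac{na-1}{nN-1}=\frac{N-a}{Nq}>0 .$$

(ii) Suppose that some $\mathcal U(w)$ has positive measure. Here $D/2\le q<D$, and the derivations of (11) and (12) did not use (8). They give a set $I\times J\subseteq B(w)$ for which $c=n|I|$ and $\zeta=q-|J|$ satisfy $\zeta<c\le2m_2$.

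Hence $|I|<2n\ell\le N/2$, and also $m_1<N/2$. All conditioning sets of mode 1 lie among the last $m_1$ indices. So the columns of any $\mathbf L_1\in\mathcal S_1$ indexed by $I$ are jointly supported on at most $N-1$ coordinates.

Choose $\mathcal X\in\mathcal U(w)$ for which any $q$ stacked rows are independent, and let $L\in\mathcal L$ make $\mathcal X\cdot L$ vanish on $B(w)$. Since $n(N-1)\le q$, the $c$ vectors $\mathbf X_r^\top\mathbf L_1\mathbf e_i$ with $r\in[n]$ and $i\in I$ are linearly independent. They are orthogonal to $q-\zeta$ independent columns of $\mathbf L_2$, so $c\le\zeta$. This is a contradiction, and Lemma 1 completes the proof. $\square$

**Proof of Proposition 3.** Let $\mathbf X$ be invertible. With dense factors, the choice $\mathbf L_1=\mathbf I$ and $\mathbf L_2\mathbf L_2^\top\propto(\mathbf X^\top\mathbf X)^{-1}$ gives equality in (13), so the projection exists.

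For the sparse pattern, let $\mathbf X$ have columns $\mathbf c,\mathbf a,\mathbf b$. Normalize $\mathbf L_1\mathbf L_1^\top=\operatorname{diag}(\omega)$ to have determinant one, and use the inner product on $\mathbb R^3$ with weights $\omega$. Let $\varrho$ be the cosine of the angle between $\mathbf a$ and $\mathbf b$. Minimizing $g$ over $\mathbf L_2$ column by column leaves, up to an additive constant,
$$3\log\Big\{\|\mathbf a\|^2\,\|\mathbf b\|^2\operatorname{dist}^2\big(\mathbf c,\operatorname{span}(\mathbf a,\mathbf b)\big)\Big\}=3\log\frac{(\det\mathbf X)^2}{1-\varrho^2}.$$

Consider the open set of invertible matrices for which all $a_i\ne0$ and the ratios $t_i=b_i/a_i$ satisfy $0<t_1<t_2<t_3$. There,
$$\varrho^2=\frac{(\sum_i\pi_it_i)^2}{\sum_i\pi_it_i^2},\qquad\pi_i\propto\omega_ia_i^2,$$
and $\pi$ ranges over all strictly positive probability vectors. Moving a little mass from $t_2$ to $t_1$ and $t_3$, while preserving the mean, strictly decreases $\varrho^2$. Hence no minimizer exists. $\square$
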